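# A Deterministic $O(n^2)+2^{O(1/\epsilon^2)}$ Time Approximation Scheme for Metric MIN-BISECTION and Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a *deterministic* algorithm that approximates MIN-BISECTION in any $n$-point metric within a factor $1+\epsilon$ in time $O(n^2)+2^{O(1/\epsilon^2)}$ on a word RAM. The coefficient of $n^2$ does not depend on $\epsilon$. The same bound holds for partitions into any number of parts of any prescribed sizes, both for minimization and for maximization. The first term is optimal: every deterministic algorithm for metric MIN-BISECTION with ratio below $5/4$ reads $\Omega(n^2)$ distances.

## 1 Introduction

Let $(V,d)$ be a metric space on $n$ points, called vertices. The *cost* of a partition of $V$ is the sum of the distances over all pairs that it separates. Metric MIN-BISECTION asks for a cheapest partition into two halves. Fernandez de la Vega, Karpinski and Kenyon [FKK02] showed that the problem is NP-hard and gave a randomized approximation scheme for it. Their algorithm runs in time $2^{O(1/\epsilon^6)}n^2$ and achieves ratio $1+O(\epsilon)$ with probability at least $3/4$. A later version [FKK04] refines the method and extends it to partitions with size constraints.

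The fastest schemes for related problems also rely on random sampling. For MAX-CUT in graphs, Mathieu and Schudy [MS08] obtain additive error $\epsilon n^2$ in time $O(n^2)+2^{O(1/\epsilon^2)}$, and Yaroslavtsev [Y14] lowers the first term to $O(n/\epsilon^2)$. Sampling methods for metric MAX-CUT appear in [FK01], [EM18] and [BK26]. The recent scheme of [KLRSZ26] for metric MAX-$K$-CUT is randomized, and its running time contains a term $K^{O(1/\epsilon^2)}$.

Deterministic schemes have been slower. Those of [AKK95] and [YZ14] have a power of $1/\epsilon$ in the exponent of $n$. For graphs, deterministic weak regularity gives time $n^2\epsilon^{-O(1)}+2^{\epsilon^{-O(1)}}$, see [GM15] and [FLZ19]; a faster decomposition is given in [WR26]. We know of no earlier deterministic algorithm that attains the following bound, even for two parts and distances 1 and 2.

We work on a word RAM with unit-cost arithmetic and words of at least $\log n$ bits. Each distance is an integer that occupies $O(1)$ words. All implied constants are absolute.

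**Theorem 1.** *There is a deterministic algorithm which, given an $n$-point metric, $\epsilon\in(0,1)$, and any number $K\ge2$ of positive integers with sum $n$, finds a partition with these part sizes whose cost is at most $1+\epsilon$ times the minimum. It can also find one whose cost is at least $1-\epsilon$ times the maximum. Its running time is*
$$O(n^2)+2^{O(1/\epsilon^2)}.$$
*After one run, each further list of sizes for the same metric and the same $\epsilon$ takes time $n(\log n)^{O(1)}2^{O(1/\epsilon^2)}$.*

In particular, ratio $1+O(1/\sqrt{\log n})$ is attainable deterministically in time linear in the size of the distance matrix. We also derandomize the bound of [MS08] at no asymptotic cost.

**Corollary 1.** *Within the same deterministic time bound one can approximate metric MAX-CUT within a factor $1-\epsilon$. One can also solve MAX-CUT, and minimum or maximum partitioning with prescribed sizes, within additive error $\epsilon n^2$ in any $n$-vertex graph.*

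We follow the plan of Frieze and Kannan [FK99], used for metrics in [FKKV05]: replace the input by a matrix of low rank, then search in low dimension. Three steps are needed to carry it out within the stated time.

First, we compute the low rank matrix in $O(n^2)$ time. We compress strips of rows in the manner of Frequent Directions [L13], [GLPW16], and use the Four Russians method [ADKF70] to remove the factor $1/\epsilon^2$ that this would normally cost.

Second, a search in dimension $O(1/\epsilon^2)$ for each part would put $K$ in the exponent. We therefore thin out the guesses for each part in a distance weaker than the Euclidean one, and bound the number of survivors by a fourth moment estimate. The estimate combines the weighted sampling of [FK01] and [FKK02] with Dudley's counting of traces on a sample [D78]. Sampling occurs only in this analysis.

Third, we turn each guess into a partition of the exact sizes by an integral version of the Frank–Wolfe method [FW56].

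We do not claim that the exponent $1/\epsilon^2$ is optimal. The term $n^2$ is optimal for deterministic algorithms, by a simple adversary argument.

**Proposition 1.** *Let $4$ divide $n$. A deterministic algorithm for metric MIN-BISECTION with ratio less than $5/4$ must read more than $n^2/32$ distances, even if all distances are 1 or 2.*

**Proof:** Suppose that, when all distances are 1, the algorithm reads at most $n^2/32$ of them and outputs $(L,R)$. Raise to 2 every unread distance between $L$ and $R$. This is again a metric, and the output is unchanged. Its cost is now at least $n^2/2-n^2/32=15n^2/32$. A bisection that halves both $L$ and $R$ separates $n^2/4$ pairs, of which $n^2/8$ join $L$ to $R$. It therefore costs at most $12n^2/32$. ■

## 2 Organization of the paper

Section 3 expresses the cost through a matrix with small entries. Section 4 approximates this matrix by one of rank $O(1/\epsilon^2)$. Section 5 presents the approximation scheme and proves Theorem 1 and Corollary 1.

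## 3 Preliminary results

We assume that $1/\epsilon$ is an integer and that $\epsilon$ is below a small absolute constant. It suffices to prove ratios $1\pm O(\epsilon)$. If $n\le1/\epsilon^2$, dynamic programming over subsets solves the problem exactly in time $3^nn^{O(1)}$. So we assume $n>1/\epsilon^2$ and put
$$\tau=\epsilon n.$$

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $1_A$ for the indicator vector of $A$. Functions are extended to sets by summation; thus $d(A,A')=\sum_{u\in A,v\in A'}d(u,v)$.

Order the sizes as $n_0\ge n_1\ge\dots\ge n_{K-1}$, and let $k=n-n_0$. For a partition $V_0,\dots,V_{K-1}$ with these sizes, let $S=V\setminus V_0$.

Let $w_v=d(v,V)$, and let $o$ be a vertex minimizing $w_v$. Scale the metric so that $w_o=n$. Define
$$\rho_v=d(v,o),\qquad \pi_v=1+\rho_v .$$
Then $\rho(V)=n$, $\pi(V)=2n$ and $|A|\le\pi(A)$. The triangle inequality gives $w_v\le n\rho_v+n$ and $n\rho_v\le w_v+n$. Since $w_v\ge n$,
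$$w_v\le n\pi_v\le3w_v. \tag{1}$$

The first lemma plays the role of Lemma 3 of [FKK02]. It shows that we can afford errors of order $\tau\pi(S)$.

**Lemma 1.** *Every partition with the prescribed sizes satisfies $\tau\pi(S)\le18\epsilon\,\mathrm{COST}$.*

**Proof:** Let $A=V_a$ with $a\ge1$, so that $|A|\le n/2$. Average $d(u,v)\le d(u,x)+d(x,v)$ over $x\notin A$ and sum over $u,v\in A$. This gives
$$d(A,A)\le\frac{2|A|}{n-|A|}\,d(A,V\setminus A)\le2d(A,V\setminus A).$$
Hence $w(A)\le3d(A,V\setminus A)$. Summing over $a\ge1$ counts each separated pair at most twice, so $w(S)\le6\,\mathrm{COST}$. Now apply (1). ■

Let $g(u,v)=(\rho_u+\rho_v-d(u,v))/2$ be the Gromov product at $o$. The triangle inequality gives $0\le g(u,v)\le\min(\rho_u,\rho_v)$. For every set $A$ we have $\frac12d(A,A)=|A|\rho(A)-g(A,A)$. Therefore
$$\mathrm{COST}=w(S)-\sum_A\tfrac12 d(A,A)=w(S)+\sum_A\big(g(A,A)-|A|\rho(A)\big), \tag{2}$$
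where $A$ runs through the list $S,V_1,\dots,V_{K-1}$. (For $K=2$ the same set occurs twice.)

Let $G_{uv}$ be $\min(g(u,v),1/\epsilon)$, rounded down to a multiple of $\epsilon$. The matrix $G$ is computable in time $O(n^2)$, and $G/\epsilon$ has integer entries in $[0,1/\epsilon^2]$.

**Lemma 2.** *We have $0\le G_{uv}\le\min(\rho_u,\rho_v)$. Column $v$ of $G$ has squared norm at most $n\rho_v$, and $\|G\|_F\le n$. For every $A\subseteq V$,*
$$0\le g(A,A)-1_A^TG1_A\le\tau\pi(A).$$

**Proof:** The entry bound is inherited from $g$, and the norm bounds follow from $G_{uv}^2\le\rho_u\rho_v$. If $g(u,v)\le1/\epsilon$, then $g(u,v)-G_{uv}\le\epsilon$. Otherwise the difference is at most $\rho_u$, and $\rho_v>1/\epsilon$. At most $\epsilon n$ vertices have $\rho_v>1/\epsilon$. The total difference is thus at most $\epsilon|A|^2+\epsilon n\rho(A)\le\tau\pi(A)$. ■

## 4 Reduction to a Fixed Dimension

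This section proves the following statement, which does not involve the metric.

**Lemma 3.** *Let $r\ge2$ be an integer, and let $A$ be an $n\times n$ integer matrix with entries of absolute value at most $r$. In deterministic time $O(n^2)+2^{O(r)}$ one can compute rational $r\times n$ matrices $Q$ and $B=QA$ with*
$$\|Q\|\le1,\qquad\|A-Q^TB\|^2\le6\|A\|_F^2/r.$$
*Their entries have a common denominator and $(r\log n)^{O(1)}$ bits.*

We use two subroutines. The first compresses a strip of rows.

**Lemma 4.** *Let $X$ be an integer matrix with at most $p$ rows, let $s\ge1$ be an integer, and let $N=4s^2p$. From $XX^T$ one can compute a matrix $P$ with at most $s$ rows, and no more rows than $X$, such that $NP$ is integral, $\|P\|\le1$, and*
$$X^TX-(PX)^T(PX)\preceq\frac{2\|X\|_F^2}{s}\,I.$$
*The time is polynomial in $p$, $s$ and the bit length of $XX^T$.*

**Proof:** Let $H=XX^T$ and $t=\operatorname{tr}(H)/s=\|X\|_F^2/s$. At most $s$ eigenvalues of $H$ exceed $t$. Symmetric Gaussian elimination writes
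$$H-tI=\sum_i\alpha_ic_ic_i^T$$
in polynomial time, with rational $\alpha_i$ and linearly independent rational vectors $c_i$. By Sylvester's law of inertia, at most $s$ of the $\alpha_i$ are positive.

Let the rows of $U$ be the Gram–Schmidt orthonormal basis of the span of the corresponding $c_i$, and let $\Pi=U^TU$. Every $y\in\ker\Pi$ satisfies $y^THy\le t\|y\|^2$. Hence $\|(I-\Pi)X\|^2\le t$, that is, $X^T(I-\Pi)X\preceq tI$.

Put $\gamma=1/(4s)$. The entries of $U$ are rationals divided by square roots of rationals. So we can compute a matrix $P$ whose entries are multiples of $1/N$ and lie within $1/N$ of those of $(1-\gamma)U$. Then $\|P-(1-\gamma)U\|\le\sqrt{sp}/N\le\gamma$. It follows that $\|P\|\le1$, $\|P-U\|\le2\gamma$, and $\|P^TP-\Pi\|\le4\gamma=1/s$. Thus
$$X^T(I-P^TP)X\preceq(t+\|X\|^2/s)I\preceq2tI.\qquad ■$$

The second subroutine multiplies thin matrices in time linear in their size.

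**Lemma 5.** *Let $n$ be sufficiently large, $p\le(\log n)^{3/2}$, and $\beta=\lfloor(\log n)^{1/4}\rfloor$. Let $X$ be a $p\times n$ matrix, and let $P$ have $p$ columns and at most $p$ rows. If all entries are integers of absolute value less than $2^{\beta-1}$, then $XX^T$ and $PX$ can be computed in time $O(pn)$.*

**Proof:** Divide the rows of $X$ into $t=\lceil p/b\rceil$ groups of at most $b=\lfloor\log n/(10\beta)\rfloor$ rows. Since $p=O(b^2)$, we have $t^2=O(p)$. In time $O(pn)$, encode the piece of each column in each group as a string of at most $(\log n)/10$ bits.

For each pair of groups, count how many columns show each pair of strings. This takes time $O(n)$. The corresponding block of $XX^T$ is obtained from the counts in time $n^{1/5}(\log n)^{O(1)}$. The total is $O(t^2n)=O(pn)$.

Divide $P$ correspondingly into at most $t^2$ blocks. For every block and every string, tabulate the product of the block with the encoded vector. This takes time $o(n)$. Store each product as one integer with signed digits in base $2^{3\beta}$; it fits in a word.

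The entries of $PX$ have absolute value less than $p2^{2\beta-2}<2^{3\beta-1}$. So they can be read off from sums of the stored integers. A column of $PX$ takes $O(t^2)$ lookups and additions, followed by $O(p)$ operations to unpack the digits. ■

### 4.1 The Algorithm

1. Set $X_0=A$ and $\ell=1$.
2. While $X_{\ell-1}$ has more than $4\ell^2r$ rows, do the following.

   (a) Cut $X_{\ell-1}$ into strips of $2\ell^2r$ rows; the last strip may be shorter.

   (b) Apply Lemma 4 to every strip, with $s=\ell^2r$ and $p=2s$. Let $Q_\ell$ be the block diagonal matrix formed by the results.

   (c) Set $X_\ell=Q_\ell X_{\ell-1}$ and increase $\ell$ by one.
3. Apply Lemma 4 to all of $X_{\ell-1}$, with $s=r$, and call the result $Q_\ell$.
4. Output $Q=Q_\ell\cdots Q_1$ and $B=Q_\ell X_{\ell-1}$, padded with zero rows to $r$ rows.

All products are exact. Each $X_\ell$ is stored as an integer matrix with one denominator. The denominator does not affect the use of Lemma 4, whose conclusion is invariant under scaling.

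### 4.2 Analysis of Correctness

Every $Q_\ell$ has norm at most 1. Hence $\|Q\|\le1$ and $\|X_\ell\|_F\le\|A\|_F$. Summing Lemma 4 over the strips of round $\ell$ gives
$$X_{\ell-1}^TX_{\ell-1}-X_\ell^TX_\ell\preceq\frac{2\|A\|_F^2}{\ell^2r}\,I.$$
Step 3 loses at most $(2\|A\|_F^2/r)I$ more. As $\sum_\ell\ell^{-2}<2$, we obtain $A^TA-B^TB\preceq(6\|A\|_F^2/r)I$. Since $0\preceq I-Q^TQ\preceq I$, every vector $y$ satisfies
$$\|(A-Q^TB)y\|^2\le y^TA^T(I-Q^TQ)Ay=\|Ay\|^2-\|By\|^2\le\frac{6\|A\|_F^2}{r}\|y\|^2.$$

We now bound the time. A round that starts with $h>4\ell^2r$ rows ends with at most $h/2+\ell^2r\le3h/4$ rows. So $X_\ell$ has at most $(3/4)^\ell n$ rows, and there are $O(\log n)$ rounds. The integers representing $X_\ell$ have $O(\ell\log(\ell r))$ bits.

If $r>\log n$, the whole computation takes time polynomial in $n$ and $r$, which is $2^{O(r)}$.

Suppose $r\le\log n$. The calls to Lemma 4, together with Steps 3 and 4, take time $n(\log n)^{O(1)}$; here $Q$ is multiplied out starting from its leftmost factor. It remains to compute $XX^T$ and $PX$ for all the strips.

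With ordinary multiplication, round $\ell$ takes time $O((3/4)^\ell n^2(\log n)^C)$ for an absolute constant $C$. The rounds beyond some $\ell_0=O(\log\log n)$ therefore take time $O(n^2)$ in total.

In the first $\ell_0$ rounds, strips have $O(\log n\,(\log\log n)^2)$ rows, and the integers have $O((\log\log n)^2)$ bits. Lemma 5 applies once $n$ exceeds an absolute constant, and round $\ell$ then takes time $O((3/4)^\ell n^2)$. These times also sum to $O(n^2)$. This proves Lemma 3. ■

## 5 A Deterministic Scheme for Metric Partitioning

Apply Lemma 3 to $G/\epsilon$ with $r=6/\epsilon^2$, and rescale so that $B=QG$. Let $M=Q^TB$, kept in this factored form. By Lemmas 2 and 3,
$$\|G-M\|\le\tau,\qquad\|M\|\le\|B\|_F\le n,\qquad\|M1_{\{v\}}\|^2\le n\pi_v. \tag{3}$$
Multiplying a vector by $M$ or $M^T$ takes $O(nr)$ arithmetic operations.

**Definition 1.** *A member of the list $S,V_1,\dots,V_{K-1}$ is* **large** *if it has more than $\tau$ vertices. The* **estimated cost** *of a partition is*
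$$f=w(S)+\sum_{A\text{ large}}\big(1_A^TM1_A-|A|\rho(A)\big).$$

**Lemma 6.** *Every partition with the prescribed sizes satisfies $|f-\mathrm{COST}|\le4\tau\pi(S)\le72\epsilon\,\mathrm{COST}$.*

**Proof:** Compare with (2). For a large $A$, Lemma 2 and (3) bound the error by $\tau\pi(A)+\tau|A|\le2\tau\pi(A)$. For any other $A$, the omitted term has absolute value $\frac12d(A,A)\le|A|\rho(A)\le\tau\pi(A)$. The values $\pi(A)$ sum to $2\pi(S)$ over the list. The last inequality is Lemma 1. ■

For $\lambda\ge0$ and $\xi\in\mathbb R^V$, let
$$D_\lambda(\xi)=\Big(\sum_v\max(|\xi_v|-\lambda,0)^2\Big)^{1/2},\qquad D=D_\tau.$$
This is the Euclidean distance from $\xi$ to the cube $[-\lambda,\lambda]^V$. It is even and 1-Lipschitz, and $D_0(\xi)=\|\xi\|$. The function $D_\lambda^2$ is convex and has a 2-Lipschitz gradient.

For $t\ge0$ we have $t\le2\tau+\max(t-\tau,0)^2/\tau$ and $t-\tau\le t^2/(4\tau)$. Consequently,
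$$|1_A^T\xi|\le2\tau|A|+\frac{D(\xi)^2}{\tau},\qquad D(\xi)^2\le\frac{\|\xi\|_4^4}{16\tau^2}. \tag{4}$$

**Definition 2.** *Fix $q\le1/\epsilon$ and a size for each of the labels $0,1,\dots,q+1$. A* **labeling** *is a map $Y$ from $V$ to the labels that respects these sizes. Let $S(Y)$ be the set of vertices with nonzero label. Write $y_0=1_{S(Y)}$ and, for $1\le a\le q$, write $y_a$ for the indicator vector of label $a$.*

Our first tool approximately minimizes certain convex functions over labelings.

**Lemma 7.** *Suppose the sizes give $|S(Y)|\ge\tau$. Given numbers $c(v,a)$, vectors $\xi_a$ and $\lambda\in\{0,\tau\}$, let*
$$\Phi(Y)=\sum_vc(v,Y(v))+\frac1\tau\sum_{a=0}^qD_\lambda(My_a-\xi_a)^2.$$
*Suppose that $|\Phi|\le n^2\epsilon^{-O(1)}$ on all labelings. With $n(\epsilon^{-1}\log n)^{O(1)}$ arithmetic operations one can find a labeling $Y$ such that every labeling $Y'$ satisfies*
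$$\Phi(Y)\le\Phi(Y')+4\tau\pi(S(Y))+5\tau\pi(S(Y')).$$

**Proof:** Start from any labeling $Y$. Let $L$ be the linearization of $\Phi$ at $Y$. Convexity and the Lipschitz bound on the gradient give
$$L(Y')-L(Y)\le\Phi(Y')-\Phi(Y)\le L(Y')-L(Y)+\frac1\tau\sum_{a=0}^q\|M(y'_a-y_a)\|^2. \tag{5}$$
Let $\Delta(Y')$ be the set of vertices on which $Y'$ differs from $Y$. Define the *gain*
$$\Gamma(Y')=L(Y)-L(Y')-4\tau\pi(\Delta(Y')).$$
It is a sum over $v\in\Delta(Y')$ of terms that depend only on $v$ and $Y'(v)$.

Maximizing $\Gamma$ is thus a transportation problem with $n$ unit sources and $q+2$ sinks. The successive shortest path algorithm solves it with $O(n(q+2)^3\log n)$ operations (see [B08] for a sharper bound). To obtain this bound, insert the vertices one at a time and compute shortest paths on the labels. For each ordered pair of labels, keep a heap of the costs of moving a vertex from the first to the second.

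If the maximum gain is at most $\tau|S(Y)|$, we stop. For every $Y'$ we have $\Delta(Y')\subseteq S(Y)\cup S(Y')$ and $|S(Y)|=|S(Y')|\le\pi(S(Y'))$. The left inequality in (5) then gives the assertion.

Otherwise, let $Y'$ maximize the gain. Regard each $v\in\Delta(Y')$ as an arc from $Y(v)$ to $Y'(v)$. Every label has equal indegree and outdegree, so the arcs decompose into at most $n$ simple cycles. Performing the moves of any collection of these cycles gives a labeling, and their gains add.

Let $j=\lfloor\epsilon^2n\rfloor\ge\epsilon^2n/2$. Perform the $j$ cycles of largest positive gain, or all cycles of positive gain if there are fewer. The resulting labeling $Y''$ has
$$\Gamma(Y'')\ge\frac jn\,\Gamma(Y')\ge\frac{\epsilon^2\tau^2}{2}.$$

A simple cycle enters and leaves each label at most once. So each $y''_a-y_a$, including the case $a=0$, has at most $2j$ nonzero entries. Each moved vertex occurs in at most two of these vectors. By Cauchy–Schwarz and (3),
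$$\frac1\tau\sum_a\|M(y''_a-y_a)\|^2\le\frac{4jn}{\tau}\,\pi(\Delta(Y''))\le4\tau\pi(\Delta(Y'')).$$
The right inequality in (5) now gives
$$\Phi(Y'')\le\Phi(Y)-\Gamma(Y'')\le\Phi(Y)-\epsilon^4n^2/2.$$
Replace $Y$ by $Y''$ and repeat. The bound on $|\Phi|$ limits the number of rounds to $\epsilon^{-O(1)}$. ■

The next lemma supplies a grid of guesses for $My$. Its proof uses the rounding procedure of [B86].

**Lemma 8.** *Given $1\le m\le8n$, one can compute in time $n(\log n)^{O(1)}2^{O(r)}$ a set $\Xi_m$ of at most $2^{5r}$ vectors, each of norm at most $2n\sqrt m$, with the following property. If $\|y\|^2\le m$, then $\|My-\xi\|\le\tau\sqrt m$ for some $\xi\in\Xi_m$.*

**Proof:** Let $\hat B=[B,\ \tau I_r]$, so that $\|\hat B\|_F^2\le n^2+r\tau^2=7n^2$. Gram–Schmidt gives $\hat B=\Lambda B^*$. Here $\Lambda$ is rational and lower triangular with unit diagonal, the rows of $B^*$ are orthogonal, and $\|B^*\|_F\le\|\hat B\|_F$.

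Put $h=\epsilon\tau\lfloor\sqrt m\rfloor/2$. Let $\Xi_m$ consist of the vectors $hQ^T\Lambda z$ with $z\in\mathbb Z^r$ and $\|z\|_1\le3r$, omitting those of norm greater than $2n\sqrt m$. There are at most $2^r\binom{4r}{r}\le2^{5r}$ of them.

Given $y$, choose integers $z_1,\dots,z_r$ in turn so that every coordinate of $e=h\Lambda z-By$ has absolute value at most $h/2$. Then $\|e\|\le h\sqrt r/2\le\tau\sqrt m$. Hence $\xi=hQ^T\Lambda z$ satisfies $\|My-\xi\|\le\tau\sqrt m$ and, by (3), $\|\xi\|\le2n\sqrt m$.

It remains to bound $\|z\|_1$. The vector $\hat y=(y,e/\tau)$ has $\|\hat y\|^2\le2m$ and $\hat B\hat y=h\Lambda z$. Thus $hz=B^*\hat y$. Because the rows of $B^*$ are orthogonal, Cauchy–Schwarz gives
$$h\|z\|_1\le\|B^*\|_F\|\hat y\|\le\sqrt{14}\,n\sqrt m.$$
As $h\ge\epsilon\tau\sqrt m/4$, we get $\|z\|_1\le4\sqrt{14}/\epsilon^2\le3r$. ■

The following bound removes the dependence on the number of parts. Its exponent is *linear* in $m$.

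**Lemma 9.** *Let $m\ge\tau$. Let $\mathcal F$ be a family of sets $U\subseteq V$ with $\pi(U)\le m$, such that $D(G(1_U-1_{U'}))>5\tau\sqrt m$ for all distinct $U,U'\in\mathcal F$. Then*
$$|\mathcal F|\le2\exp\Big(\frac{17m}{\epsilon^2n}\Big).$$

**Proof:** Since $\pi(V)=2n$, we may replace $m$ by $\min(m,2n)$. Then $\mu=m/n$ lies in $[\epsilon,2]$. Put $b=\epsilon^2n/\sqrt\mu$, and note that $b\le m$.

Form a random set $T$ by including each vertex $u$ independently with probability $p_u=\min(1,\pi_u/b)$. For $U\in\mathcal F$, define a vector $Z=Z(U)$ by
$$Z_v=\sum_{u\in U}G_{uv}\Big(\frac{1_T(u)}{p_u}-1\Big).$$
The summands are independent and have mean zero. Those with $p_u=1$ vanish. For the others, $G_{uv}/p_u\le b$, so the summand has absolute value at most $b$ and variance at most $bG_{uv}$. By Lemma 2,
$$\operatorname{Var}Z_v\le b\,\pi(U)\le bm,\qquad\sum_v\operatorname{Var}Z_v\le b\,|U|\,\rho(V)\le bmn.$$
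Expanding the fourth power gives
$$\mathbf EZ_v^4\le3(\operatorname{Var}Z_v)^2+b^2\operatorname{Var}Z_v\le4bm\operatorname{Var}Z_v.$$
Therefore $\mathbf E\|Z\|_4^4\le4b^2m^2n=4\tau^4m$. Also $\mathbf E|T|\le2n/b$ and $\mathbf E|T\cap U|\le m/b$.

Call $T$ *good* for $U$ if
$$\|Z(U)\|_4^4\le24\tau^4m,\qquad|T|\le N:=\frac{12\sqrt\mu}{\epsilon^2},\qquad|T\cap U|\le t:=\frac{6\mu^{3/2}}{\epsilon^2}.$$
By Markov's inequality, each condition fails with probability at most $1/6$. So some $T$ is good for at least half of $\mathcal F$. Fix such a $T$.

Suppose $T$ is good for both $U$ and $U'$, and $T\cap U=T\cap U'$. Then $G(1_U-1_{U'})=Z(U')-Z(U)$, and (4) gives
$$D(G(1_U-1_{U'}))^2\le\frac{16\cdot24\,\tau^4m}{16\tau^2}<25\tau^2m.$$
Hence $U=U'$. It follows that $|\mathcal F|/2$ is at most the number of subsets of $T$ with at most $t$ elements.

For any $0<x\le1$, this number is at most $x^{-t}(1+x)^N\le\exp(t/x+xN)$. Taking $x=\sqrt{\mu/2}$ makes the exponent $12\sqrt2\,\mu/\epsilon^2\le17\mu/\epsilon^2$. ■

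### 5.1 The algorithm

Let $\sigma=1$ for minimization and $\sigma=-1$ for maximization.

1. Compute $w$, $\rho$, $G$, $Q$ and $B$. This step does not depend on the sizes.

2. If $k\le\tau$, let $S$ consist of the $k$ vertices with smallest $\sigma w_v$. Split $S$ arbitrarily into parts of the required sizes, output the partition, and stop.

3. Let $q$ be the number of indices $a\ge1$ with $n_a>\tau$. Give the labels $0,\dots,q$ the sizes $n_0,\dots,n_q$. Label $q+1$ stands for the union of the remaining parts and may be empty. Put $s_0=k$ and $s_a=n_a$ for $1\le a\le q$.

4. For each $s\in\{s_0,\dots,s_q\}$ and each multiple $m$ of $\tau$ with $s\le m\le8n$, build a list $\mathcal N(s,m)$ as follows.

   (a) For every $\xi\in\Xi_m$, apply Lemma 7 to the function
   $$\Psi(U)=5\tau\pi(U)+\|M1_U-\xi\|^2/\tau$$
   on sets $U$ of size $s$. This is the case of two labels with $\lambda=0$. Retain the resulting set if $\pi(U)\le11m$.

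   (b) Scan the retained sets. Add $U$ to $\mathcal N(s,m)$ if $D(M(1_U-1_{U'}))>19\tau\sqrt m$ for every $U'$ already in the list.

5. Enumerate all multiples $m_0,\dots,m_q$ of $\tau$ with $m_a\ge s_a$ and $\sum_am_a\le8n$, and all choices of sets $U_a\in\mathcal N(s_a,m_a)$. For each choice, put $\xi_a=M1_{U_a}$ and apply Lemma 7 to
$$\Phi(Y)=\sigma\Big(w(S(Y))+\sum_{a=0}^qy_a^T(\xi_a-s_a\rho)\Big)+E(Y),$$
where
$$E(Y)=\frac1\tau\sum_{a=0}^qD(My_a-\xi_a)^2.$$

6. Among the labelings found in Step 5, take one with smallest $\sigma f$. Split label $q+1$ arbitrarily into the remaining parts and output the partition.

The value $f$ depends only on the labeling, so Step 6 is well defined. We have $q+1\le1/\epsilon$. By (1), (3) and Lemma 8, both $|\Psi|$ and $|\Phi|$ are $O(n^2/\epsilon^2)$. Thus the hypotheses of Lemma 7 hold in both steps.

### 5.2 The Analysis

The analysis rests on two properties of the lists built in Step 4.

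**Lemma 10.** *Each list satisfies $|\mathcal N(s,m)|\le2\exp(187m/(\epsilon^2n))$. For every set $U^*$ with $|U^*|=s$ and $\pi(U^*)\le m$, some $U\in\mathcal N(s,m)$ satisfies*
$$D(M(1_{U^*}-1_U))\le24\tau\sqrt m.$$

We first derive the main results from this lemma and prove it afterwards.

**Proof of Theorem 1:** If the algorithm stops in Step 2, no set is large and $f=w(S)$. The output then optimizes $f$ exactly, and Lemma 6 gives the required ratio. So assume $k>\tau$.

Apply (4) to the vectors $My_a-\xi_a$ and use $\sum_as_a\le2k$. For every guess in Step 5 and every labeling $Y$, this gives
$$|\sigma f(Y)-(\Phi(Y)-E(Y))|\le4\tau k+E(Y).$$
Therefore
$$\sigma f(Y)-4\tau k\le\Phi(Y)\le\sigma f(Y)+4\tau k+2E(Y). \tag{6}$$

Let $Y^*$ be the labeling of an optimal partition, and let $S^*=S(Y^*)$. Let $A_a$ be the support of $y^*_a$, and let $m_a$ be $\pi(A_a)$ rounded up to a multiple of $\tau$. Since $\pi(A_a)\ge s_a>\tau$, we have $m_a\le2\pi(A_a)$. Hence
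$$\sum_am_a\le4\pi(S^*)\le8n,$$
so Step 5 considers these values. By Lemma 10, one of the guesses satisfies
$$E(Y^*)\le576\tau\sum_am_a\le2304\,\tau\pi(S^*).$$

Let $Y$ be the labeling returned for this guess. Combining (6), Lemma 7 and $k\le\pi(S^*)$, we obtain
$$\sigma f(Y)\le\sigma f(Y^*)+4\tau\pi(S(Y))+O(\tau\pi(S^*)).$$
Complete $Y$ to a partition in any way. By Lemmas 1 and 6,
$$\sigma\,\mathrm{COST}(Y)\le\sigma\,\mathrm{OPT}+O(\epsilon)\big(\mathrm{COST}(Y)+\mathrm{OPT}\big).$$
Thus $Y$ has ratio $1\pm O(\epsilon)$. The output is at least as good as $Y$ in estimated cost. By Lemma 6, it also has ratio $1\pm O(\epsilon)$.

We turn to the running time. Step 1 takes time $O(n^2)+2^{O(1/\epsilon^2)}$ by Lemma 3. Step 4 builds $O(1/\epsilon^2)$ lists, each from $2^{O(r)}$ candidates. In Step 5 there are at most $2^{8/\epsilon}$ sequences $(m_a)$. For each of them, Lemma 10 bounds the number of guesses by
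$$\prod_{a=0}^q2\exp\Big(\frac{187m_a}{\epsilon^2n}\Big)\le2^{1/\epsilon}\exp\Big(\frac{1496}{\epsilon^2}\Big).$$

All arithmetic is exact, and distances $D$ are compared through their squares. The procedure of Lemma 7 carries only a labeling from one round to the next, so the lengths of its numbers do not grow. Over common denominators, every number occupies $(r\log n)^{O(1)}$ words.

Steps 2–6 therefore take time $n(\log n)^{O(1)}R$ with $R=2^{O(1/\epsilon^2)}$. This is the bound for each further list of sizes. Finally,
$$n(\log n)^{O(1)}R=O(n^{3/2}R)=O(n^2+R^4),$$
which gives the total time. ■

**Proof of Corollary 1:** Given a graph, assign distance 2 to its edges and distance 1 to its nonedges. The cost of a partition is then the number of cut edges plus a number depending only on the sizes, and it is at most $n^2$. Theorem 1 gives the claim for prescribed sizes.

For MAX-CUT, run the maximization algorithm with two parts. Let $k$ range over $\lfloor n/2\rfloor$ and the positive multiples of $\lfloor\tau\rfloor$ below it. These $O(1/\epsilon)$ runs share Step 1.

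An optimal cut can be brought to one of these sizes by moving at most $\tau$ vertices out of its larger side. In a graph this loses at most $\epsilon n^2$ edges. In a metric, move the vertices of smallest $w_v$ on that side. The loss is at most $2\epsilon\,w(V)\le8\epsilon\,\mathrm{OPT}$, since a maximum cut has value at least $w(V)/4$.

Choose among the outputs by their estimated costs in the original scale, subtracting $k(n-k)$ in the graph case. By Lemma 6, this choice adds only a relative error $O(\epsilon)$ for metrics and an additive error $O(\epsilon n^2)$ for graphs. ■

It remains to prove Lemma 10.

**Proof of Lemma 10:** Let $U$ and $U'$ be distinct members of $\mathcal N(s,m)$. Both have size $s\le m$, so (3) gives $\|(G-M)(1_U-1_{U'})\|\le\tau\sqrt{2m}$. Since $D$ is 1-Lipschitz,
$$D(G(1_U-1_{U'}))>(19-\sqrt2)\,\tau\sqrt m>5\tau\sqrt{11m}.$$
Every member has $\pi(U)\le11m$. Lemma 9, applied with $11m$, gives the bound on the size of the list.

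Now let $|U^*|=s$ and $\pi(U^*)\le m$. By Lemma 8, some $\xi\in\Xi_m$ has $\|M1_{U^*}-\xi\|\le\tau\sqrt m$. For this $\xi$ we have $\Psi(U^*)\le6\tau m$. By Lemma 7, the set $U'$ found in Step 4(a) satisfies
$$\Psi(U')\le6\tau m+4\tau\pi(U')+5\tau m,$$
that is,
$$\tau\pi(U')+\|M1_{U'}-\xi\|^2/\tau\le11\tau m.$$
Thus $U'$ is retained, and
$$\|M(1_{U^*}-1_{U'})\|\le(1+\sqrt{11})\,\tau\sqrt m\le5\tau\sqrt m.$$
Step 4(b) ensures that some $U\in\mathcal N(s,m)$, possibly $U'$ itself, has $D(M(1_{U'}-1_U))\le19\tau\sqrt m$. The Lipschitz property of $D$ now gives $D(M(1_{U^*}-1_U))\le24\tau\sqrt m$. ■
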